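# A short proof of the properties of propensity weighting through local polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Survey weights can be corrected for unit nonresponse with response probabilities fitted by local polynomial regression. The main theorem of Da Silva and Opsomer (2008) approximates the resulting estimator of a population mean by a linearized statistic, and bounds the approximation error, the bias and the variance. We give a short proof whose only outside tool is Bernstein's inequality. It yields the whole theorem for fits of degree at most three. In every degree it yields the bias bound and a sharper variance bound. In degrees four and higher we show that the approximation bound is false as originally stated, and we prove it under a mild lower bound on the bandwidth. That restriction can be dropped if the linearization retains the ridge term used by the estimator.

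**Key Words:** unit nonresponse, response propensity, kernel smoothing, linearization, ridge adjustment.

## 1 INTRODUCTION

When some sampled units do not answer a survey, it is common to weight each respondent by the reciprocal of an estimated response probability. Estimating these probabilities by smoothing protects against a wrong parametric model. Giommi (1984) used a kernel smoother for this purpose, and Da Silva and Opsomer (2006) developed its large-sample theory. Da Silva and Opsomer (2008, 2009) extended the method to local polynomials, building on Breidt and Opsomer (2000). See Dagdoug and Haziza (2026) for a recent review of flexible nonresponse adjustments.

Our subject is Theorem 1 of Da Silva and Opsomer (2008), a report we call DO. The only earlier proof we know is the one given there, in six lemmas. It imports an empirical process theorem of Pollard (1984), the bias expansions of Ruppert and Wand (1994), and lemmas from Breidt and Opsomer (2000) and Da Silva (2003). It also applies two theorems of Fuller (1996) on moments of Taylor expansions, which require four derivatives of the reciprocal of the fitted propensity.

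We replace that expansion by one inequality, valid for every sample and every pattern of response. The ingredients are classical. Rescaling the local design matrix and bounding its smallest eigenvalue is standard (Tsybakov 2009, Section 1.6), and the parity argument for the bias is that of Ruppert and Wand (1994). Treating small and large deviations separately is the idea behind Fuller's theorems, and is found in Cramér (1946). The use of eighth moments is taken from DO. The variance is bounded by counting overlapping pairs, as Hoeffding (1948) did for U-statistics. The rate so obtained is familiar for independent observations; see Hirano, Imbens and Ridder (2003) and Ichimura and Linton (2005).

The argument also shows that one assertion of the theorem needs a correction in degrees four and higher.

Section 2 defines the estimator and Section 3 states the results. The Appendix contains the assumptions, the proof and its lemmas, and finally a counterexample, on which the proof does not depend.

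## 2 WEIGHTING BY LOCAL POLYNOMIAL REGRESSION

A sample $s$ of size $n$ is drawn from $U=\{1,\dots,N\}$, with inclusion indicators $I_i$ and inclusion probabilities $\pi_i$. Unit $i$ has a fixed study value $y_i$ and an auxiliary value $x_i$. The target is $\bar y_N=N^{-1}\sum_{i\in U}y_i$. Given the sample and the auxiliary values, the response indicators $R_i$ are independent Bernoulli variables with means $\phi_i=\phi(x_i)$.

Fix a degree $k\ge0$, a kernel $K$ and a bandwidth $h$. Let $\mathbf z(u)=(1,u,\dots,u^k)'$ and $u_{ij}=(x_j-x_i)/h$, and let $\mathbf e_1,\dots,\mathbf e_{k+1}$ be the columns of the identity matrix $\mathbf I$. Define

$$
\big(\widehat{\mathbf T}_i,\widehat{\mathbf t}_i\big)=\sum_{j\in U}\frac{I_jK(u_{ij})}{\pi_jh}\,\mathbf z(x_j-x_i)\,\big(\mathbf z(x_j-x_i)',\,R_j\big).
$$

For constants $\delta_1,\delta_2>0$, the propensity is estimated by a local fit with a ridge term and a lower truncation:

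$$
\phi_i^*=\mathbf e_1'\Big(\widehat{\mathbf T}_i+\frac{\delta_1}{N}\mathbf I\Big)^{-1}\widehat{\mathbf t}_i,\qquad
\widehat\phi_i=\max\Big\{\phi_i^*,\frac{\delta_2}{Nh}\Big\}. \tag{1}
$$

The propensity weighting estimator is

$$
\bar y_{\pi\widehat\phi}=\frac1N\sum_{i\in s}\pi_i^{-1}\widehat\phi_i^{-1}y_iR_i. \tag{2}
$$

## 3 ASYMPTOTIC PROPERTIES

As in DO, the populations, designs and bandwidths form a sequence indexed by $\nu$, with $N$ strictly increasing. We suppress the index. The law of the auxiliary values is $P_{\mathbf X}$. The operators E, Var and Cov refer jointly to sampling and response, conditionally on the auxiliary values.

Define the population fit by

$$
(\mathbf T_i,\mathbf t_i)=\mathrm E\big(\widehat{\mathbf T}_i,\widehat{\mathbf t}_i\big),\qquad \mathbf B_i=\mathbf T_i^{-1}\mathbf t_i,\qquad \tilde\phi_i=\mathbf e_1'\mathbf B_i .
$$

By Lemma 1, $\mathbf T_i$ is invertible and $\tilde\phi_i>0$ for large $\nu$. The linearized statistic $\bar y_{\pi\widehat\psi}$ is (2) with $\widehat\phi_i^{-1}$ replaced by

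$$
\widehat\psi_i^{-1}=\tilde\phi_i^{-1}-\tilde\phi_i^{-2}\mathbf e_1'\mathbf T_i^{-1}\big(\widehat{\mathbf t}_i-\widehat{\mathbf T}_i\mathbf B_i\big). \tag{3}
$$

**Theorem 1.** *Under the assumptions in Section A.1, the following hold with $P_{\mathbf X}$-probability one.*

*(i) For every $k$,*

$$
\mathrm E\big[\bar y_{\pi\widehat\psi}-\bar y_N\big]=
\begin{cases}
O(h^{k+3/2})+O\big(\frac1{nh}\big),&k\text{ even},\\
O(h^{k+1})+O\big(\frac1{nh}\big),&k\text{ odd},
\end{cases} \tag{4}
$$

*and*

$$
\mathrm{Var}\big[\bar y_{\pi\widehat\psi}\big]=O\Big(\frac1n\Big). \tag{5}
$$

*(ii) For $k\le3$,*

$$
\mathrm E\big[(\bar y_{\pi\widehat\phi}-\bar y_{\pi\widehat\psi})^2\big]=O\Big(\frac1{n^2h^2}\Big). \tag{6}
$$

*The same holds for $k\ge4$ provided that $\liminf n^3h^{4k-2}>0$.*

*(iii) If the factor $\mathbf T_i^{-1}$ displayed in (3) is replaced by $(\mathbf T_i+\delta_1N^{-1}\mathbf I)^{-1}$, then (4)–(6) hold for every $k$, with no added condition.*

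**Remark 1.** Theorem 1 of DO asserts (4), (6) and the variance bound $O(1/(nh))$, which is weaker than (5). The only part of it not contained in (i) and (ii) is therefore (6) for $k\ge4$ without the proviso. That part is false, as the next result shows.

**Theorem 2.** *For every $k\ge4$ and all $\delta_1,\delta_2>0$, there is an example satisfying all the hypotheses of Theorem 1 of DO, with simple random sampling and $y_i\equiv1$, in which*

$$
n^2h^2\,\mathrm E\big[(\bar y_{\pi\widehat\phi}-\bar y_{\pi\widehat\psi})^2\big]\to\infty
$$

*with $P_{\mathbf X}$-probability one.*

**Remark 2.** The smallest eigenvalue of $\mathbf T_i$ has order $Nh^{2k}$. It can fall below the ridge term $\delta_1/N$, which (3) ignores. The proofs of Lemmas 4 and 5 in DO treat $N\mathbf T_i^{-1}$ as bounded, and so miss this effect. The proviso in (ii) is met by the bandwidths of order $n^{-1/(2k+3)}$ and $n^{-1/(2k+4)}$ singled out in DO. We do not claim that it is the weakest possible.

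**Remark 3.** The estimator itself needs no proviso. Since $nh^2\to\infty$, part (iii) shows that the mean squared error of $\bar y_{\pi\widehat\phi}$ is $O(n^{-1}+h^{2k+3})$ for even $k$ and $O(n^{-1}+h^{2k+2})$ for odd $k$. Suitable bandwidths thus give $\sqrt n$-consistency. Also, (5) implies $nh\,\mathrm{Var}[\bar y_{\pi\widehat\psi}]\to0$, so the positive limit assumed in Corollary 1 of DO cannot occur.

**Remark 4.** The proof allows the $y_i$ to depend on the auxiliary values, except in the bound (14), which is used only for (ii) with $k=3$. That bound also holds for bounded $y_i$, however they depend on the $x_i$. The end of Section A.4 shows that some condition of this kind is needed.

## A APPENDIX

### A.1 Assumptions

We use only the following parts of the hypotheses of DO, and keep their labels. The $\lambda$'s are positive constants.

- (A1), (A2) $\lambda_1<N\pi_i/n<\lambda_2$ for all $i$, and $n/N$ has a limit in $(0,1)$.
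- (A3) For $2\le r\le8$, uniformly over distinct units $j_1,\dots,j_r$,
$$\Delta_{j_1,\dots,j_r}=\mathrm E\prod_{\ell=1}^r(I_{j_\ell}-\pi_{j_\ell})=O\big(N^{-r}n^{\lfloor r/2\rfloor}\big).$$
- (A4) $N^{-1}\sum_{i\in U}y_i^4\le\lambda_5$.
- (B1)–(B3) The response model of Section 2 holds, $\phi$ has $k+2$ continuous derivatives, and $\lambda_6<\phi\le1$.
- (C1), (C5) The $x_i$ are independent draws from a density $f$ on $[0,1]$ that is positive and continuously differentiable there.
- (C2) $K$ is a bounded, continuous, symmetric probability density supported on $[-1,1]$.
- (C4) $h\to0$ and $nh^2\to\infty$.

We also use Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Chapter 2). If $Z_1,\dots,Z_N$ are independent and centered, $|Z_j|\le b$, and their variances sum to at most $V$, then for $t>0$

$$
\Pr\Big\{\Big|\sum_jZ_j\Big|\ge t\Big\}\le2\exp\Big\{-\frac{t^2}{2V+2bt/3}\Big\}. \tag{7}
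$$

### A.2 Proof of Theorem 1

All statements are for large $\nu$. Order terms are uniform over units, samples and response patterns, and $c$ denotes a positive constant that may vary. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\succeq$ for the positive semidefinite order. Put

$$
m=Nh,\qquad \alpha=h+N^{-1/5},\qquad W_i=\{j:|u_{ij}|\le1\},\qquad \partial=\{i:x_i\notin[h,1-h]\}.
$$

By the assumptions, $n$ has the same order as $N$, the $\pi_i$ are bounded away from zero, $m\ge N^{1/2}$, and $\sum_iy_i^2=O(N)$.

With $\mathbf H=\mathrm{diag}(1,h,\dots,h^k)$ and $\mathbf z_{ij}=\mathbf z(u_{ij})$, rescale the local fit as follows:

$$
\begin{aligned}
\widehat{\mathbf S}_i&=N^{-1}\mathbf H^{-1}\widehat{\mathbf T}_i\mathbf H^{-1}
=\frac1m\sum_{j\in W_i}\frac{I_j}{\pi_j}K(u_{ij})\,\mathbf z_{ij}\mathbf z_{ij}',\\
\mathbf v_i&=N^{-1}\mathbf H^{-1}\big(\widehat{\mathbf t}_i-\widehat{\mathbf T}_i\mathbf B_i\big)
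=\frac1m\sum_{j\in W_i}\frac{I_j}{\pi_j}K(u_{ij})\,\mathbf z_{ij}\big(R_j-\mathbf z_{ij}'\mathbf H\mathbf B_i\big).
\end{aligned} \tag{8}
$$

Note that $\mathrm E\mathbf v_i=\mathbf 0$. Let $\mathbf S_i=\mathrm E\widehat{\mathbf S}_i$. The rescaled ridge term is $\boldsymbol\Lambda=\delta_1N^{-2}\mathbf H^{-2}$, and we put $\mathbf A_i=\mathbf S_i+\boldsymbol\Lambda$. Define

$$
\epsilon_i=\widehat\phi_i^{-1}-\tilde\phi_i^{-1}+\tilde\phi_i^{-2}\mathbf e_1'\mathbf A_i^{-1}\mathbf v_i,\qquad
\bar\epsilon=\frac1N\sum_{i\in U}\frac{I_iR_iy_i}{\pi_i}\,\epsilon_i, \tag{9}
$$

and, for a family of vectors $\mathbf c=(\mathbf c_i)_{i\in U}$,

$$
L(\mathbf c)=\frac1N\sum_{i\in U}\frac{I_iR_iy_i}{\pi_i\tilde\phi_i^2}\,\mathbf c_i'\mathbf v_i .
$$

Let $\bar y_{\pi\tilde\phi}$ be (2) with $\tilde\phi_i$ in place of $\widehat\phi_i$. Since $\mathbf H\mathbf e_1=\mathbf e_1$, we have the identities

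$$
\bar y_{\pi\widehat\psi}=\bar y_{\pi\tilde\phi}-L(\mathbf S^{-1}\mathbf e_1),\qquad
\bar y_{\pi\widehat\phi}=\bar y_{\pi\tilde\phi}-L(\mathbf A^{-1}\mathbf e_1)+\bar\epsilon . \tag{10}
$$

We work on the event of probability one given by Lemma 1. There $\mathbf S_i$, $\mathbf S_i^{-1}$, $\mathbf A_i^{-1}$ and $\tilde\phi_i^{-1}$ are bounded.

*Part (i).* Lemma 4 and (10) give (5). They also show that the bias equals

$$
\frac1N\sum_{i\in U}y_i\,\frac{\phi_i-\tilde\phi_i}{\tilde\phi_i}+O\Big(\frac1m\Big).
$$

By Lemma 1(iii), the first term is $O(h^{k+1})$, which settles odd $k$. For even $k$ it is

$$
O\Big(h^{k+1}\alpha+\frac{h^{k+1}}N\sum_{i\in\partial}|y_i|\Big)=O\big(h^{k+1}N^{-1/5}+h^{k+3/2}\big),
$$

by the Cauchy–Schwarz inequality and $\#\partial=O(Nh)$. Now (4) follows from

$$hN^{-1/5}=(h^{3/2})^{4/5}(1/m)^{1/5}\le h^{3/2}+1/m.$$

*Part (iii).* The modified statistic is $\bar y_{\pi\tilde\phi}-L(\mathbf A^{-1}\mathbf e_1)$, to which the proof of (i) applies unchanged. It differs from $\bar y_{\pi\widehat\phi}$ by $\bar\epsilon$, and Lemma 3 gives

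$$
\mathrm E\bar\epsilon^{\,2}\le\Big(\frac1N\sum_i\frac{y_i^2}{\pi_i^2}\Big)\Big(\frac1N\sum_i\mathrm E\epsilon_i^2\Big)=O(m^{-2}). \tag{11}
$$

*Part (ii).* By (10),

$$
\bar y_{\pi\widehat\phi}-\bar y_{\pi\widehat\psi}=L(\mathbf d)+\bar\epsilon,\qquad
\mathbf d_i=(\mathbf S_i^{-1}-\mathbf A_i^{-1})\mathbf e_1=\mathbf A_i^{-1}\boldsymbol\Lambda\mathbf S_i^{-1}\mathbf e_1. \tag{12}
$$

In view of (11) and Lemma 4, it suffices to show that

$$
Q=h^2\sum_iy_i^2|\mathbf d_i|^2=O(1). \tag{13}
$$

The matrix $\mathbf A_i^{-1}\boldsymbol\Lambda=\mathbf I-\mathbf A_i^{-1}\mathbf S_i$ is both $O(\|\boldsymbol\Lambda\|)$ and $O(1)$. It is therefore $O(\rho)$, where $\rho=\min\{1,(Nh^k)^{-2}\}$, and so is $\mathbf d_i$. Hence

$$Q=O(Nh^2\rho^2)=O\big(1/(N^3h^{4k-2})\big).$$

This proves (13) under the proviso. For $k\le2$ the proviso is automatic, because $N^3h^{4k-2}\ge(Nh^2)^3\to\infty$.

Finally, let $k=3$. The first three diagonal entries of $\boldsymbol\Lambda$ are $O((Nh^2)^{-2})$. For $i\notin\partial$, the fourth coordinate of $\mathbf S_i^{-1}\mathbf e_1$ is $O(\alpha)$ by Lemma 1(ii), so $|\mathbf d_i|=O((Nh^2)^{-2}+\rho\alpha)$. For the other units we use

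$$
\frac1N\sum_{i\in\partial}y_i^2=O(h+N^{-1/3})\quad\text{a.s. }P_{\mathbf X}. \tag{14}
$$

Indeed, the variables $y_i^2\mathbf 1\{i\in\partial\}$ are independent under $P_{\mathbf X}$ and bounded by $(\lambda_5N)^{1/2}$. Their means sum to $O(Nh)$ and their variances to at most $\lambda_5N$. With $t=N^{2/3}$, the bound (7) is at most $2\exp(-cN^{1/6})$, and the Borel–Cantelli lemma gives (14).

Put $\theta=Nh^3$. Since $\alpha^2=O(h+N^{-1/3})$, we conclude that

$$
Q=O\big((Nh^2)^{-3}+\rho^2Nh^2(h+N^{-1/3})\big)=O\big(1+\min\{1,\theta^{-4}\}(\theta+\theta^{2/3})\big)=O(1).\qquad\square
$$

### A.3 Lemmas

The assumptions of Section A.1 are in force. Lemmas 3 and 4 hold on the event given by Lemma 1.

**Lemma 1.** *With $P_{\mathbf X}$-probability one, for large $\nu$ and uniformly in $i$:*

*(i) $\#W_i=O(m)$ and $\#\partial=O(m)$.*

*(ii) The eigenvalues of $\mathbf S_i$ lie between two positive constants. If $k$ is odd and $i\notin\partial$, then $\mathbf e_{k+1}'\mathbf S_i^{-1}\mathbf e_1=O(\alpha)$.*

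*(iii) $\mathbf B_i=O(1)$ and $\tilde\phi_i-\phi_i=O(h^{k+1})$, so that $\tilde\phi_i\ge\lambda_6/2$. If $k$ is even and $i\notin\partial$, then $\tilde\phi_i-\phi_i=O(h^{k+1}\alpha)$.*

**Proof of Lemma 1:** Let $J_i=\{u\in[-1,1]:x_i+hu\in[0,1]\}$. Let $g$ be the indicator of $[-1,1]$ or one of the functions $u^\ell K(u)$, $0\le\ell\le2k+1$. Given $x_i$, the variables $g(u_{ij})$, $j\ne i$, are independent and bounded under $P_{\mathbf X}$. Each has variance $O(h)$ and mean

$$
h\int_{J_i}g(u)f(x_i+hu)\,du=hf(x_i)\int_{J_i}g(u)\,du+O(h^2).
$$

By (7), their sum deviates from its mean by $mN^{-1/5}$ or more with probability at most $2\exp(-cmN^{-2/5})\le2\exp(-cN^{1/10})$. These bounds are summable over $g$, $i$ and $\nu$. The term $j=i$ is bounded and $1/m\le\alpha$, so the Borel–Cantelli lemma gives

$$
\frac1m\sum_{j\in U}g(u_{ij})=f(x_i)\int_{J_i}g(u)\,du+O(\alpha). \tag{15}
$$

(i) Taking $g$ to be the indicator bounds $\#W_i$. The units with $x_j<h$ all lie in the window of any one of them, and the same is true of those with $x_j>1-h$.

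(ii) By (15),

$$
\mathbf S_i=f(x_i)\mathbf M_i+O(\alpha),\qquad \mathbf M_i=\int_{J_i}K(u)\mathbf z(u)\mathbf z(u)'\,du. \tag{16}
$$

The interval $J_i$ contains $[0,1]$ or $[-1,0]$. The integral over either half is a fixed positive definite matrix, because $K$ has mass $1/2$ there and a nonzero polynomial has finitely many zeros. This gives the eigenvalue bounds, and also $\mathbf S_i^{-1}=f(x_i)^{-1}\mathbf M_i^{-1}+O(\alpha)$.

If $i\notin\partial$, then $J_i=[-1,1]$, and the $(p,q)$ entry of $\mathbf M_i$ vanishes when $p+q$ is odd. The inverse has the same block structure, so $\mathbf e_1'\mathbf M_i^{-1}\mathbf z(u)$ is an even polynomial. For odd $k$ its coefficient of $u^k$ is zero, which completes (ii).

(iii) Let $\mathbf b_i=(\phi^{(\ell)}(x_i)/\ell!)_{\ell=0}^k$ and $a_i=\phi^{(k+1)}(x_i)/(k+1)!$. For $j\in W_i$, Taylor's formula gives

$$\phi_j=\mathbf z_{ij}'\mathbf H\mathbf b_i+a_ih^{k+1}u_{ij}^{k+1}+O(h^{k+2}).$$

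Substitute this into $\mathbf H\mathbf B_i=\mathbf S_i^{-1}m^{-1}\sum_jK(u_{ij})\mathbf z_{ij}\phi_j$ and use (15):

$$
\mathbf H(\mathbf B_i-\mathbf b_i)=h^{k+1}\Big\{a_i\int_{J_i}K(u)u^{k+1}\mathbf M_i^{-1}\mathbf z(u)\,du+O(\alpha)\Big\}.
$$

As $\|\mathbf H^{-1}\|=h^{-k}$, we get $\mathbf B_i=\mathbf b_i+O(h)$. The first coordinate of the display is $\tilde\phi_i-\phi_i$. For even $k$ and $i\notin\partial$, the first coordinate of the integrand is odd, so its integral vanishes. $\square$

In the next lemma, a variable *depends on* a set of units $D$ if it is a function of $(I_j,I_jR_j)_{j\in D}$.

**Lemma 2.** *Let all the variables below be bounded in absolute value by a fixed constant.*

*(i) If $G_1$ and $G_2$ depend on disjoint sets of at most two units each, then $\mathrm{Cov}(G_1,G_2)=O(1/N)$.*

*(ii) If $W\subset U$, and each $\xi_j$ depends on $\{j\}$ and has mean zero, then $\mathrm E(\sum_{j\in W}\xi_j)^8=O((\#W)^4)$.*

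**Proof of Lemma 2:** Given the sample, variables depending on disjoint sets are independent. If $G$ depends on a set $D$ of at most two units, then $\mathrm E(G\mid s)$ is a bounded function of the binary variables $(I_j)_{j\in D}$. It is thus a multilinear polynomial in $(I_j-\pi_j)_{j\in D}$ with bounded coefficients. A product of $r\le8$ distinct factors $I_j-\pi_j$ has mean $O(N^{-r/2})$ by (A3), and has mean zero if $r=1$.

(i) Every nonconstant monomial has mean $O(1/N)$. Let $g_1,g_2$ be the constant terms of the two polynomials. Then $\mathrm EG_1$, $\mathrm EG_2$ and $\mathrm E(G_1G_2)$ equal $g_1$, $g_2$ and $g_1g_2$ up to $O(1/N)$.

(ii) Consider a product $\xi_{j_1}\cdots\xi_{j_8}$ in which exactly $q$ indices occur only once. Since $\mathrm E\xi_j=0$, the polynomial $\mathrm E(\xi_j\mid s)$ has no constant term. Every monomial in the conditional mean of the product therefore has degree at least $q$, so the product has mean $O(N^{-q/2})$. Such a product has at most $q+(8-q)/2$ distinct indices, so there are $O((\#W)^{4+q/2})$ of them. Sum over $q$ and use $\#W\le N$. $\square$

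**Lemma 3.** *Let $\eta_i=\|\widehat{\mathbf S}_i-\mathbf S_i\|+|\mathbf v_i|$. For every sample and every response pattern,*

$$
\epsilon_i=O\big(m^{-1}+m\eta_i^4\big). \tag{17}
$$

*Consequently, $\mathrm E\epsilon_i^2=O(m^{-2})$.*

**Proof of Lemma 3:** Drop the index $i$ and put $\widehat{\mathbf A}=\widehat{\mathbf S}+\boldsymbol\Lambda$. From (1) and (8),

$$
\phi^*-\tilde\phi=\mathbf e_1'\widehat{\mathbf A}^{-1}(\mathbf v-\boldsymbol\Lambda\mathbf H\mathbf B).
$$

Suppose first that $\eta\le\eta_0$, where $\eta_0>0$ is a small constant. Lemma 1(ii) then gives $\widehat{\mathbf A}\succeq c\mathbf I+\boldsymbol\Lambda$, and so

$$\widehat{\mathbf A}^{-1}-\mathbf A^{-1}=\widehat{\mathbf A}^{-1}(\mathbf S-\widehat{\mathbf S})\mathbf A^{-1}=O(\eta).$$

The vector $\mathbf a=\widehat{\mathbf A}^{-1}\mathbf e_1$ satisfies $\mathbf a'\boldsymbol\Lambda\mathbf a\le\mathbf a'\widehat{\mathbf A}\mathbf a=\mathbf e_1'\widehat{\mathbf A}^{-1}\mathbf e_1\le1/c$. By the Cauchy–Schwarz inequality,

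$$
(\mathbf a'\boldsymbol\Lambda\mathbf H\mathbf B)^2\le(\mathbf a'\boldsymbol\Lambda\mathbf a)(\mathbf B'\mathbf H\boldsymbol\Lambda\mathbf H\mathbf B)\le\frac{\delta_1|\mathbf B|^2}{cN^2}.
$$

Therefore

$$\phi^*-\tilde\phi=\mathbf e_1'\mathbf A^{-1}\mathbf v+O(\eta^2+1/N)=O(\eta+1/N).$$

If $\eta_0$ is small enough, this forces $\phi^*\ge\lambda_6/4\ge\delta_2/m$, so $\widehat\phi=\phi^*$. The identity

$$
\frac1{\widehat\phi}=\frac1{\tilde\phi}-\frac{\widehat\phi-\tilde\phi}{\tilde\phi^2}+\frac{(\widehat\phi-\tilde\phi)^2}{\tilde\phi^2\widehat\phi}
$$

now gives $\epsilon=O(\eta^2+1/N)$. This implies (17), because $2\eta^2\le m^{-1}+m\eta^4$.

If instead $\eta>\eta_0$, the truncation in (1) gives $|\epsilon|\le m/\delta_2+O(1+\eta)=O(m\eta^4)$. Thus (17) holds in both cases.

Both $\widehat{\mathbf S}_i-\mathbf S_i$ and $\mathbf v_i$ have mean zero. After centering the summands in (8), each of their entries is $m^{-1}$ times a sum of the kind in Lemma 2(ii), with $W=W_i$. Hence $\mathrm E\eta_i^8=O(m^{-4})$, and (17) gives $\mathrm E\epsilon_i^2=O(m^{-2})$. $\square$

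**Lemma 4.** *We have $\mathrm{Var}\,\bar y_{\pi\tilde\phi}=O(1/N)$. If the $\mathbf c_i$ are uniformly bounded and determined by the auxiliary values, then*

$$
\mathrm EL(\mathbf c)=O\Big(\frac1m\Big),\qquad
\mathrm{Var}\,L(\mathbf c)=O\Big(\frac1{N^2}\sum_iy_i^2|\mathbf c_i|^2\Big).
$$

**Proof of Lemma 4:** The largest eigenvalue of a covariance matrix is at most its largest absolute row sum. For the variables $I_iR_i$ these row sums are $O(1)$, by Lemma 2(i). Hence $\mathrm{Var}\,\bar y_{\pi\tilde\phi}=O(N^{-2}\sum_iy_i^2)=O(1/N)$.

Centering the summands in (8), write $\pi_i^{-1}\tilde\phi_i^{-2}\mathbf c_i'\mathbf v_i=m^{-1}|\mathbf c_i|\sum_{j\in W_i}\xi_{ij}$, where $\xi_{ij}$ is bounded, has mean zero and depends on $\{j\}$. Then

$$
L(\mathbf c)=\frac1{Nm}\sum_i\sum_{j\in W_i}y_i|\mathbf c_i|\,G_{ij},\qquad G_{ij}=I_iR_i\xi_{ij}.
$$

The mean $\mathrm EG_{ij}=\mathrm{Cov}(I_iR_i,\xi_{ij})$ is $O(1)$ for $j=i$ and $O(1/N)$ otherwise. Thus $\sum_{j\in W_i}|\mathrm EG_{ij}|=O(1)$, which gives the bound on $\mathrm EL(\mathbf c)$.

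There are $O(Nm)$ pairs $(i,j)$ in the sum. Each shares a unit with $O(m)$ others, since $j\in W_i$ if and only if $i\in W_j$. By Lemma 2(i), the covariance matrix of the $G_{ij}$ has absolute row sums $O(m)+O(Nm/N)=O(m)$. Therefore

$$
\mathrm{Var}\,L(\mathbf c)\le\frac{O(m)}{N^2m^2}\sum_i(\#W_i)\,y_i^2|\mathbf c_i|^2=O\Big(\frac1{N^2}\sum_iy_i^2|\mathbf c_i|^2\Big).\qquad\square
$$

The proof of Theorem 1 is now complete.

### A.4 Proof of Theorem 2

*The example.* Take $N=2\nu$ and simple random sampling without replacement with $n=N/2$. Let

$$
y_i\equiv1,\qquad \phi\equiv\tfrac12,\qquad f\equiv1,\qquad h=N^{-2/(2k-1)}.
$$

Let $K(u)$ be proportional to $(1-u^{2q})^2$ on $[-1,1]$, for a large integer $q$ chosen below. We have $Nh^k\to0$ and $Nh^{k-1}\to\infty$. In particular $Nh^3\to\infty$.

All the hypotheses of DO are immediate except (A3). Let $\Delta_r$ be the common value of $\Delta_{j_1,\dots,j_r}$, with $\Delta_0=1$ and $\Delta_1=0$. Multiply $\sum_j(I_j-\frac12)=0$ by $\prod_{j<r}(I_j-\frac12)$ and take means. This gives $(N-r+1)\Delta_r=-(r-1)\Delta_{r-2}/4$. So $\Delta_r$ is zero for odd $r$ and $O(N^{-r/2})$ for even $r$, which is (A3).

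*Choice of the kernel.* For $a\ge0$, let $p_a$ be the orthonormal polynomial of degree $k$, with positive leading coefficient, for the weight $K$ on $[-\min(a,1),1]$. Its coefficients are continuous in $a$. Put

$$
F(a,t)=K(t-a)\,p_a(0)\,p_a(t-a),\qquad \kappa=\int_0^1F(a,0)\,da .
$$

As $q\to\infty$, $K$ tends boundedly to $1/2$ on $(-1,1)$. The moment matrices converge uniformly in $a\in[0,1]$, so $p_a(u)$ tends uniformly to

$$\Big\{\frac{2(2k+1)}{1+a}\Big\}^{1/2}P_k\Big(\frac{2u+a-1}{1+a}\Big),$$

where $P_k$ is the Legendre polynomial. With the substitution $w=(1-a)/(1+a)$, we find

$$
\kappa\to(2k+1)\int_0^1\frac{P_k(w)}{1+w}\,dw .
$$

Since $P_k$ has rational coefficients and $P_k(-1)=(-1)^k$, this integral is $(-1)^k\log2$ plus a rational number. It is nonzero because $\log2$ is irrational. Fix $q$ so that $\kappa\ne0$.

*Effect of the ridge.* Write $\mathbf e=\mathbf e_{k+1}$. Our bandwidth gives $\boldsymbol\Lambda=\lambda\mathbf e\mathbf e'+o(1)$ with $\lambda\to\infty$. By the formula for the inverse of a rank-one update and (16), the vectors in (12) satisfy

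$$
\mathbf d_i=\frac{\mathbf M_i^{-1}\mathbf e\,\mathbf e'\mathbf M_i^{-1}\mathbf e_1}{\mathbf e'\mathbf M_i^{-1}\mathbf e}+o(1).
$$

The polynomial $\mathbf e'\mathbf M_i^{-1}\mathbf z(u)/(\mathbf e'\mathbf M_i^{-1}\mathbf e)^{1/2}$ has norm one and is orthogonal to $1,\dots,u^{k-1}$ for the weight $K$ on $J_i$. When $x_i\le2h$ it is therefore $p_{x_i/h}$. Hence, uniformly over $x_j\le h$,

$$
w_j:=\frac1m\sum_iK(u_{ij})\,\mathbf d_i'\mathbf z_{ij}=\frac1m\sum_{i:\,x_i\le2h}F(x_i/h,x_j/h)+o(1).
$$

By (7) and the Borel–Cantelli lemma, as in (15), we have almost surely

$$\frac1m\sum_{i:\,x_i\le2h}F(x_i/h,0)\to\kappa,\qquad \frac1m\#\{j:x_j\le th\}\to t\quad\text{for all rational }t>0.$$

The function $F$ is uniformly continuous on $[0,2]\times[0,1]$. So, for a small fixed rational $t>0$ and large $\nu$, we have $|w_j|\ge|\kappa|/2$ whenever $x_j\le th$. There are at least $tm/2$ such units.

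*The lower bound.* The variables $\sigma_j=I_j(2R_j-1)$ are independent and symmetric given the sample. They are thus orthogonal, with $\mathrm E\sigma_j^2=1/2$. Here $\mathbf B_i=\mathbf e_1/2$ and $I_iR_i=(I_i+\sigma_i)/2$, so

$$
L(\mathbf d)=\frac4{Nm}\sum_{i,\ell}K(u_{i\ell})\,\mathbf d_i'\mathbf z_{i\ell}\,(I_i+\sigma_i)\sigma_\ell .
$$

By symmetry, $\mathrm E[(I_i+\sigma_i)\sigma_\ell\sigma_j]=\mathbf 1\{\ell=j\}\mathrm E(I_iI_j)$. Also $\mathrm E(I_iI_j)=1/4+O(1/N)$ for $i\ne j$. It follows that $\mathrm E[L(\mathbf d)\sigma_j]=N^{-1}\{w_j+O(1/m)\}$. Bessel's inequality now gives

$$
m^2\,\mathrm EL(\mathbf d)^2\ge2m^2\sum_j\big(\mathrm E[L(\mathbf d)\sigma_j]\big)^2\ge\frac{cm^3}{N^2}=cNh^3\to\infty .
$$

Together with (11) and (12), this proves the theorem. $\square$

For the last assertion of Remark 4, take instead $k=3$, $h=N^{-3/8}$ and $y_i=h^{-1/4}\mathbf 1\{x_i\le2h\}$. These values depend on the $x_i$ and on $\nu$, and their fourth population moments are almost surely bounded. For $x_j\le th$, the quantity $\mathrm E[L(\mathbf d)\sigma_j]$ is multiplied by $h^{-1/4}$. The lower bound becomes $cNh^{5/2}\to\infty$, so (6) fails.
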